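# CRPS Learning at the Price of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts are often assembled one quantile at a time, with a separate model or separate combination weights for each probability. The natural benchmark is then an oracle that picks the best element of a model class at every probability. For a single quantile, the worst-case regret against this oracle is at least of order $\sqrt T$, and faster rates require assumptions on the data. We show that this obstacle disappears under the continuous ranked probability score (CRPS), which integrates over all probabilities. For every convex class of $[0,1]$-valued functions containing the constants $0$ and $1$, the minimax regret of pointwise CRPS learning equals the minimax regret of online least squares regression, up to absolute constant factors. The result holds for every horizon and for arbitrary data, with no condition on densities or on the entropy of the class. Hence, learning all conditional quantiles is as hard as learning the conditional mean, and no harder. For iid data, we also obtain a least squares type risk bound for a simple procedure: fit quantile regressions on two halves of the sample, merge the forecasts, and sort them.

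## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) turns any class of point forecasting models into a probabilistic forecasting method. One fits the class at each probability $p\in(0,1)$ and reports the resulting quantiles. Berrisch and Ziel (2023) develop this principle for forecast combination under the name CRPS learning. They let the combination weights depend on $p$ and show that the pointwise oracle is never worse than the oracle with constant weights. However, the forecaster now faces a continuum of learning problems, each with a piecewise linear loss. We ask what this flexibility costs, compared with learning one point forecast from the same class.

The available guarantees suggest a high cost. Berrisch and Ziel (2023) obtain a cumulative excess risk of order $\sqrt T\log\log T$ against the pointwise best convex combination. Their fast rate concerns the pointwise best expert and assumes a conditional density bounded away from zero. Fast rates for a single quantile also rest on conditions on the distribution near that quantile (Steinwart and Christmann, 2011; Shen et al., 2024). For arbitrary data, Kim et al. (2026) compete with finitely many quantile forecasters under a large family of losses, again with regret of order $\sqrt T$. Dombry and Zaoui (2024) bound the excess risk of CRPS minimization by $T^{-1/2}$, up to logarithms.

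More is known for models of the distribution function, in which the CRPS is quadratic. The regret is bounded against the best of finitely many experts (V'yugin and Trunov, 2019) and logarithmic against their best mixture (Dhanuka et al., 2026). Closest in spirit to our result, Pic et al. (2023) recover the classical regression rate for iid data with Hölder continuous conditional distribution functions. These arguments do not carry over to quantile models. There, the loss has no curvature in the model, and the oracle may change the model arbitrarily between probabilities.

Nevertheless, the flexibility costs only a constant factor. A quantile is hard to learn if the distribution has a gap at that probability, and a bounded distribution has large gaps at only a few probabilities. The difficulty is that the gaps may move in every round, in response to the past. Our contributions are the following:

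i) We prove that pointwise CRPS learning and online least squares have the same minimax regret up to absolute constants, for every convex class containing the constants $0$ and $1$ (Theorem 1).

ii) We derive two martingale inequalities from an arbitrary least squares forecaster. They replace chaining and lose no logarithmic factor.

iii) We deduce fast rates for linear, kernel and Hölder classes without assumptions on the data, and show that convexity cannot be dropped.

iv) We give a batch procedure without tuning parameters whose excess risk is bounded by a least squares complexity (Theorem 2).

Section 2 defines the two learning problems. Section 3 studies the quantile risk across probabilities. Section 4 presents the main theorem, its ingredients and its consequences. Section 5 treats batch learning, and Section 6 concludes. The proofs are in the Appendix.

## 2 Relevant Aspects on Pointwise Learning

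### 2.1 Notation and basics

The quantile loss at probability $p$ is $\mathrm{QL}_p(q,y)=(q-y)_+-p(q-y)$. It is convex in $q$ and 1-Lipschitz in each argument. For a distribution function $F$ on $[0,1]$ we have (Gneiting and Ranjan, 2011)

$$\mathrm{CRPS}(F,y)=\int\big(F(z)-\mathbb 1\{y\le z\}\big)^2dz=2\int_0^1\mathrm{QL}_p(F^{-1}(p),y)\,dp. \tag{1}$$

Expanding the square shows that the CRPS is proper:

$$\mathbb E_{y\sim G}\big[\mathrm{CRPS}(F,y)-\mathrm{CRPS}(G,y)\big]=\int(F-G)^2dz. \tag{2}$$

Let $\mathcal X$ be any nonempty set and $\mathcal C$ a class of functions $f:\mathcal X\to[0,1]$. An element of $\mathcal X$ may contain regressors, expert forecasts or the time index. We call $\mathcal C$ *admissible* if it is convex and contains the constant functions $0$ and $1$. The second requirement is a bounded form of including an intercept.

In round $t=1,\dots,T$, the forecaster sees $x_t\in\mathcal X$, issues a forecast, and then observes $y_t\in[0,1]$. Other bounded ranges follow by rescaling.

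### 2.2 Regret and its optimality

In pointwise CRPS learning, the forecast is a distribution function $\widetilde F_t$ on $[0,1]$. The minimax regret is

$$V_T^{\mathrm{CRPS}}(\mathcal C)=\inf\,\sup\left\{\sum_{t=1}^T\mathrm{CRPS}(\widetilde F_t,y_t)-2\int_0^1\inf_{f\in\mathcal C}\sum_{t=1}^T\mathrm{QL}_p(f(x_t),y_t)\,dp\right\}.$$

Note that the oracle chooses $f$ inside the integral. Its choice need not be smooth or monotone in $p$. In least squares learning, the forecast is a number $\widehat y_t$, and

$$V_T^{\mathrm{LS}}(\mathcal C)=\inf\,\sup\left\{\sum_{t=1}^T(\widehat y_t-y_t)^2-\inf_{f\in\mathcal C}\sum_{t=1}^T(f(x_t)-y_t)^2\right\}.$$

In both cases, the outer infimum is over deterministic strategies and the supremum is over all sequences $(x_t,y_t)_{t\le T}$. We take strategies to be Borel functions of the past outcomes. This changes neither value, because outcomes can be rounded to an arbitrarily fine grid.

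A single quantile behaves differently from the mean. Fix $p$ and let the outcomes be iid and binary with $P(y_t=0)=p$. Then $\mathrm{QL}_p(q,y_t)=py_t+q(1-p-y_t)$ for $q\in[0,1]$, so all forecasts have the same expected loss. In hindsight, the better of the constants $0$ and $1$ gains an amount of order $\sqrt T$. Thus, worst-case bounds for the separate probabilities cannot give a rate below $\sqrt T$ for any admissible class. In contrast, $V_T^{\mathrm{LS}}$ is often logarithmic in $T$.

## 3 Fundamentals on the Quantile Risk

### 3.1 Noise and curvature

Let $\mu:(0,1)\to[0,1]$ be a quantile function, extended by $\mu(u)=0$ for $u\le0$ and $\mu(u)=1$ for $u\ge1$. Let $U$ be uniform on $(0,1)$ and $y=\mu(U)$. For $q\in[0,1]$ define

$$B_p(q)=(q-y)_+-\mathbb 1\{U\le p\}(q-y).$$

This function is convex and 1-Lipschitz. We have $y\le\mu(p)$ if $U\le p$, and $y\ge\mu(p)$ otherwise. Therefore

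$$0\le B_p(q)\le\big(|q-\mu(p)|-|y-\mu(p)|\big)_+ , \tag{3}$$

and we obtain a version of the identity of Knight (1998):

$$\mathrm{QL}_p(\mu(p),y)-\mathrm{QL}_p(q,y)=\big(p-\mathbb 1\{U\le p\}\big)\big(q-\mu(p)\big)-B_p(q). \tag{4}$$

The first term is centered noise, from which the oracle profits in hindsight. The second term penalizes the oracle for leaving the true quantile. Its mean is the excess quantile risk $D_p$. We also need the Moreau envelope $H_p$ of that risk:

$$D_p(q)=\mathbb E\,B_p(q),\qquad H_p(q)=\min_{r\in[0,1]}\Big\{D_p(r)+\tfrac12(q-r)^2\Big\}.$$

Clearly, $0\le H_p\le D_p$. Berrisch and Ziel (2023, Proposition 2) observe that the second derivative of the quantile risk is the density of $y$. It may vanish at a given quantile. On average over $p$, however, there is always curvature.

**Proposition 1.** *Let $q:(0,1)\to[0,1]$ be measurable and let $I\subseteq[0,1]$ be an interval with endpoints $a<b$. Put*

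$$\alpha_I=\int_I|q(p)-\mu(p)|\,dp,\qquad O_I(s)=\mu(b+s)-\mu(a-s).$$

*Then, for all $s\ge0$,*

$$\int_IH_p(q(p))\,dp\ \ge\ s\,\alpha_I-s^2\Big(\tfrac12|I|+2O_I(s)\Big). \tag{5}$$

*In particular, $\int_0^1H_p(q(p))\,dp\ge\alpha_{[0,1]}^2/10$.*

The oscillation $O_I$ measures the gaps of the distribution near $I$. As $\mu$ increases by only one in total, most short intervals have a small oscillation.

### 3.2 The noise at different resolutions

Let $\mathcal I_j$ be the partition of $[0,1)$ into $2^j$ intervals of equal length. Let $J_j\in\mathcal I_j$ be the interval that contains $U$. Put $\epsilon_j=1$ if $U$ lies in the right half of $J_j$, and $\epsilon_j=-1$ otherwise. Then $\epsilon_j$ is a fair sign independent of $J_j$.

The tent function $\Lambda_I(p)=\operatorname{dist}(p,\mathbb R\setminus I)/|I|$ has maximum $1/2$ and integral $|I|/4$. The Faber–Schauder expansion of the noise is

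$$p-\mathbb 1\{U\le p\}=\sum_{j\ge0}\epsilon_j\Lambda_{J_j}(p)\qquad\text{in }L^1(dp). \tag{6}$$

Indeed, let $G_j$ be the distribution function of the uniform law on $J_j$. Then $G_0(p)=p$ and $G_j-G_{j+1}=\epsilon_j\Lambda_{J_j}$, and $G_j(p)=\mathbb 1\{U\le p\}$ outside $J_j$.

Each term of (6) sees the oracle's choices only through a weighted average over an interval of probabilities. For a convex class, this average is again a member of the class.

## 4 Online CRPS Learning

### 4.1 Equivalence with least squares

**Theorem 1.** *There is an absolute constant $C$ such that, for every set $\mathcal X$, every admissible class $\mathcal C$ and every $T\ge1$,*

$$\frac1{144}\,V_T^{\mathrm{LS}}(\mathcal C)\ \le\ V_T^{\mathrm{CRPS}}(\mathcal C)\ \le\ C\,V_T^{\mathrm{LS}}(\mathcal C).$$

The outcomes may be discrete, dependent or adversarial, and the class may be misspecified. The theorem also applies to classes whose least squares rate is unknown.

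The upper bound has two immediate extensions. First, it holds for unbounded outcomes, because projecting $y$ onto $[0,1]$ changes $\mathrm{QL}_p(q,y)$ by an amount that does not depend on $q\in[0,1]$. Second, it covers oracles that use a different class at each probability, provided that $\mathcal C$ contains all these classes.

### 4.2 Two martingale inequalities

By minimax duality (Abernethy et al., 2009), it suffices to prove the upper bound for a forecaster who knows the conditional distribution of each outcome. This leads to the following setting.

**Setting (S).** The class $\mathcal C$ is admissible and $R>9V_T^{\mathrm{LS}}(\mathcal C)$. The variables $U_1,\dots,U_T$ are iid uniform on $(0,1)$ and generate the filtration $\mathcal F_t$. The covariate $x_t$ and the quantile function $\mu_t$ are $\mathcal F_{t-1}$-measurable and take finitely many values. The outcome is $y_t=\mu_t(U_t)$. The oracle $p\mapsto f_p$ is an $\mathcal F_T$-measurable choice among finitely many step functions $(0,1)\to\mathcal C$.

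We add an index $t$ to the objects of Section 3 when they are built from $\mu_t$ and $U_t$. The first inequality lets us exchange random penalties and their conditional means, although the oracle sees the future.

**Proposition 2.** *In setting (S), let $\phi_t(v)$ and $\phi_t'(v)$ be bounded measurable functions of $(U_1,\dots,U_t,v)$. Suppose that, for all $q,v\in[0,1]$,*

$$\mathbb E\big[e^{\phi_t(v)}\,\big|\,\mathcal F_{t-1}\big]\le1,\qquad|\phi'_t(v)|\le2,\qquad\phi_t(q)\le\phi_t(v)+\phi'_t(v)(q-v)+(q-v)^2,$$

*where the conditional expectation is the integral over $U_t$. Then every $\mathcal F_T$-measurable $f$ with finitely many values in $\mathcal C$ satisfies*

$$\mathbb E\sum_{t=1}^T\phi_t(f(x_t))\le4R.$$

This is a contraction inequality for adaptive designs. The general Lipschitz version of Rakhlin et al. (2015) loses logarithmic factors, which Block et al. (2021) remove under growth conditions. We use a one-sided bound on the curvature instead. The proof feeds artificial labels to a forecaster, as in Ben-David et al. (2009), and applies a PAC-Bayesian change of measure. Deriving martingale inequalities from regret bounds follows Rakhlin and Sridharan (2017).

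The second inequality controls one resolution of (6). For $I\in\mathcal I_j$ define

$$f_I=\frac4{|I|}\int\Lambda_I(p)f_p\,dp,\qquad\mu_{t,I}=\frac4{|I|}\int\Lambda_I(p)\mu_t(p)\,dp,\qquad\Delta_{t,I}=f_I(x_t)-\mu_{t,I}.$$

The function $f_I$ is a finite convex combination, so it belongs to $\mathcal C$. The oracle's gain at resolution $j$ and its total smoothed penalty are

$$Z_j=2^{-j}\,\mathbb E\sum_{t=1}^T\epsilon_{t,j}\Delta_{t,J_{t,j}},\qquad\mathcal H=\mathbb E\sum_{t=1}^T\int_0^1H_{t,p}(f_p(x_t))\,dp.$$

**Proposition 3.** *In setting (S), let $m_j=\max\{1,\lfloor(2^j/48)^{1/5}\rfloor\}$. For all $j\ge0$ and $\eta\in(0,1]$,*

$$Z_j\le\frac{8R}{\eta\,m_j}+16\eta R+384\eta\mathcal H.$$

The factor $1/m_j$ makes the resolutions summable. Its source is that an interval $I$ receives noise only in the rare rounds with $U_t\in I$. This leaves enough time to run $m_j$ intervals within one least squares game of expected length at most $T$. They share a single regret budget.

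### 4.3 Rates for specific classes

Theorem 1 converts every upper or lower bound for least squares into one for CRPS learning. Table 1 lists some upper bounds. Each class is restricted to its $[0,1]$-valued members and is assumed to contain $0$ and $1$.

| Class | Upper bound on the order of $V_T^{\mathrm{CRPS}}$ | Least squares bound |
|---|---|---|
| Linear space of dimension $d$ | $d\log T$ | Hazan et al. (2007) |
| Ball of radius $r$ in a reproducing kernel Hilbert space, with Gram matrix $\mathbf K_T$ | $\inf_{\lambda>0}\{\lambda r^2+\sup_{x_1,\dots,x_T}\log\det(\mathbf I+\mathbf K_T/\lambda)\}$ | Gammerman et al. (2004) |
| Hölder ball on $[0,1]^d$ of smoothness $s>d/2$ | $T^{d/(2s+d)}$ | Rakhlin and Sridharan (2014) |

*Table 1: Regret against the pointwise oracle for arbitrary data and $T\ge2$. In the last row, the constant depends on the ball.*

Now consider the combination of $K$ experts as in Berrisch and Ziel (2023). Suppose that their quantile functions take values in $[0,1]$ and have the form $\widehat F_{t,k}^{-1}=\sum_{l=1}^Lc_{t,k,l}\varphi_l$ for a fixed basis. Examples are B-splines and, with $L=2$, a location-scale family.

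Every convex combination $\sum_kw_k(p)\widehat F_{t,k}^{-1}(p)$ is then a linear function of $x_t=(c_{t,k,l})_{k,l}$. So the first row of Table 1 gives regret $\mathcal O(KL\log T)$ against all convex weight functions, however rough. For such experts, the dependence on $T$ improves from $\sqrt T$ to $\log T$.

### 4.4 The role of convexity

Without convexity, the two problems can be far apart.

**Proposition 4.** *Let $\mathcal C$ consist of the functions $\mathbb 1\{x>k\}$, $k=0,\dots,T$, on $\mathcal X=\{1,\dots,T\}$. This class contains $0$ and $1$. For an absolute constant $c>0$ and all large $T$, it satisfies*

$$V_T^{\mathrm{LS}}(\mathcal C)\le2\log(T+1)\qquad\text{and}\qquad V_T^{\mathrm{CRPS}}(\mathcal C)\ge c\,T^{1/3}.$$

Here, varying the threshold with $p$ lets the oracle imitate any element of the convex hull.

## 5 Batch CRPS Learning and Implementation Remarks

The strategy behind Theorem 1 comes from backward induction and is not computationally efficient. For iid data, there is a simple alternative.

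Let $\Theta$ be a compact metric space. Let $q_\theta(p,x)\in[0,1]$ be continuous in $\theta\in\Theta$ and measurable in $(p,x)$. For example, $\theta$ may be a vector of convex weights and $q_\theta(p,x)$ the corresponding combination of expert quantiles. Given $2n$ iid copies of $(X,Y)\in\mathcal X\times[0,1]$, we proceed as follows:

1. Split the sample into two halves of size $n$.
2. On half $k=1,2$ and for each $p$, minimize the empirical quantile loss over $\theta$. Use the same measurable selection rule on both halves, and call the fits $\widehat q_k(p,x)$.
3. Report $\widetilde F=(\widehat F_1+\widehat F_2)/2$, where $\widehat F_k(z|x)=\int_0^1\mathbb 1\{\widehat q_k(p,x)\le z\}\,dp$.

On a probability grid, the last step concatenates the two vectors of quantile forecasts and sorts them. It joins the rearrangement of Chernozhukov et al. (2010) with a minimal form of bagging (Breiman, 1996). Aden-Ali et al. (2024) use a few disjoint fits to a similar effect in classification.

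The relevant least squares class is the class of implied mean forecasts,

$$\mathcal M=\Big\{x\mapsto\int_0^1q_{\theta(p)}(p,x)\,dp\ :\ \theta(\cdot)\text{ measurable}\Big\}.$$

**Theorem 2.** *Let $g_0(x)=\mathbb E\int_0^1\widehat q_1(p,x)\,dp$, and let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs, independent of the data. For every law of $(X,Y)$,*

$$\begin{aligned}&\mathbb E\,\mathrm{CRPS}(\widetilde F(\cdot|X),Y)-2\int_0^1\min_{\theta}\mathbb E\,\mathrm{QL}_p(q_\theta(p,X),Y)\,dp\\&\qquad\le\mathbb E\sup_{g\in\mathcal M}\frac1n\sum_{i=1}^n\Big[5\epsilon_i(g-g_0)(X_i)-\tfrac12(g-g_0)^2(X_i)\Big].\end{aligned}$$

*If all functions $q_\theta(p,\cdot)$ lie in one linear space of dimension $d$, the right-hand side is at most $25d/(2n)$.*

The right-hand side is an offset Rademacher complexity, the quantity that Liang et al. (2015) use to bound the excess risk under the squared loss. If the functions $q_\theta$ do not depend on $p$ and form a convex class, then $\mathcal M$ is that class. The bound holds in expectation and concerns the continuum of probabilities. A finite grid adds a discretization error.

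## 6 Summary and Conclusion

We determined the price of pointwise CRPS learning for every admissible class. Up to absolute constants, it is the price of least squares for the same class and the same horizon (Theorem 1). Thus, neither a lower bound on the density nor smoothness of the weight functions is needed for the optimal worst-case rate. Integration over probabilities supplies the missing curvature (Proposition 1). For iid data, two ordinary quantile regression fits suffice to exploit it (Theorem 2).

Some questions remain open. The constant $C$ in our proof is large, and we have not tried to optimize it. It would also be useful to turn an efficient least squares forecaster into an efficient CRPS forecaster for arbitrary data. Finally, Proposition 4 shows that nonconvex classes need a different characterization.

## Appendix

**Proof of Proposition 1.** For $r\in[0,1]$, the extension of $\mu$ allows us to write

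$$D_p(r)=\int_p^\infty(r-\mu(u))_+\,du+\int_{-\infty}^p(\mu(u)-r)_+\,du.$$

Put $\omega_p=\mu(p+s)-\mu(p-s)$. We keep only $u\in[p,p+s]$ if $r\ge\mu(p)$, and only $u\in[p-s,p]$ otherwise. This gives $D_p(r)\ge s|r-\mu(p)|-s\omega_p$. Since $\frac12(q-r)^2\ge s|q-r|-\frac12s^2$, the triangle inequality yields

$$H_p(q)\ge s|q-\mu(p)|-\tfrac12s^2-s\omega_p.$$

Moreover,

$$\int_I\omega_p\,dp=\int_{b-s}^{b+s}\mu(u)\,du-\int_{a-s}^{a+s}\mu(u)\,du\le2sO_I(s).$$

This proves (5). For $I=[0,1]$, use $O_I\le1$ and $s=\alpha_I/5$. ∎

The next two proofs use a least squares forecaster for a wider range of labels.

**Lemma 1.** *Let $\mathcal C$ be admissible and $R>9V_T^{\mathrm{LS}}(\mathcal C)$. There is a strategy with predictions $v_t\in[0,1]$ such that, for all $N$, all $x_t\in\mathcal X$, all labels $z_t\in[-1,2]$ and all $f\in\mathcal C$,*

$$\sum_{t=1}^N\big[(v_t-z_t)^2-(f(x_t)-z_t)^2\big]\le R\,\lceil N/T\rceil. \tag{7}$$

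**Proof.** Take a strategy with regret at most $R/9$. For labels $z'_t\in[-1,2]$, run it on $(z'_t+1)/3$ and transform its predictions back to the original scale. As $(f+1)/3\in\mathcal C$, the resulting predictions $\widehat z_t$ have regret at most $R$ on the labels $z'_1,\dots,z'_T$.

Let $v_t$ be the projection of $\widehat z_t$ onto $[0,1]$. If $(\widehat z_t-v_t)(z_t-v_t)\le0$, pass on the label $z'_t=z_t$. In this case $|v_t-z_t|\le|\widehat z_t-z_t|$. Otherwise, $\widehat z_t$ and $z_t$ lie beyond the same endpoint $v_t$ of $[0,1]$, and we pass on $z'_t=v_t$. In that case $(f(x_t)-z_t)^2\ge(f(x_t)-v_t)^2+(v_t-z_t)^2$. In both cases,

$$(v_t-z_t)^2-(f(x_t)-z_t)^2\le(\widehat z_t-z'_t)^2-(f(x_t)-z'_t)^2.$$

This proves (7) for $N=T$. A shorter sequence can be continued with $z_t=f(x_t)$, which adds nonnegative terms. For longer sequences, restart every $T$ rounds. ∎

**Proof of Proposition 2.** For signs $\sigma_t\in\{-1,1\}$, run the strategy of Lemma 1 on the covariates $x_t$ and the labels

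$$z_t=v_t+\tfrac34\sigma_t+\tfrac18\phi'_t(v_t)\in[-1,2].$$

Then $v_t$ is a function of $(U_s,\sigma_s)_{s<t}$. With $e_t=f(x_t)-v_t\in[-1,1]$, inequality (7) reads

$$\sum_t\Big[\tfrac32\sigma_te_t+\tfrac14\phi'_t(v_t)e_t-e_t^2\Big]\le R. \tag{8}$$

We consider two joint laws of $(U,\sigma)$, under both of which $U=(U_1,\dots,U_T)$ has its original law. Under $P_0$, the signs are iid, fair and independent of $U$. The first assumption then gives $\mathbb E_0\exp\sum_t\phi_t(v_t)\le1$.

Under $P_1$, we first draw $U$, which determines $f$. Then we draw the signs successively, with $\sigma_t$ having conditional mean $e_t$. A sign with mean $e$ has Kullback–Leibler divergence at most $e^2$ from a fair sign. The Donsker–Varadhan inequality and the chain rule therefore give

$$\mathbb E_1\sum_t\phi_t(v_t)\le\mathrm{KL}(P_1\|P_0)+\log\mathbb E_0\exp\sum_t\phi_t(v_t)\le\mathbb E_1\sum_te_t^2.$$

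Together with the third assumption, this implies

$$\mathbb E\sum_t\phi_t(f(x_t))\le\mathbb E_1\sum_t\big[\phi'_t(v_t)e_t+2e_t^2\big].$$

Since $\mathbb E_1[\sigma_te_t]=\mathbb E_1[e_t^2]$, the right-hand side is four times the $P_1$-expectation of the left-hand side of (8). ∎

**Proof of Proposition 3.** Fix $j$. We write $h=2^{-j}$, $m=m_j$, $J_t=J_{t,j}$ and $\epsilon_t=\epsilon_{t,j}$. All intervals $I$ belong to $\mathcal I_j$. We always have $m^3h\le1$, and $48m^5h\le1$ if $m\ge2$.

*Step 1: the interval that contains $U_t$.* Put $\alpha_{t,I}=\int_I|f_p(x_t)-\mu_t(p)|\,dp\le h$. As $\Lambda_I\le1/2$, we have $h|\Delta_{t,I}|\le2\alpha_{t,I}$. The last statement of Proposition 1 gives

$$\mathbb E\sum_t\sum_Ih^2\Delta_{t,I}^2\le4\,\mathbb E\sum_t\Big(\sum_I\alpha_{t,I}\Big)^2\le40\mathcal H.$$

For fixed $I$, consider $\phi_t(q)=(\mathbb 1\{U_t\in I\}-2h)(q-\mu_{t,I})^2$ and its derivative. The leading coefficient lies in $[-1,1]$, also for $h=1$. Further, $1+h(e^z-1)\le e^{2hz}$ for $z\in[0,1]$. So Proposition 2 applies to $f_I$ and yields

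$$\mathbb E\sum_t\mathbb 1\{U_t\in I\}\Delta_{t,I}^2\le2h\,\mathbb E\sum_t\Delta_{t,I}^2+4R.$$

We multiply by $h$ and sum over the $1/h$ intervals:

$$h\,\mathbb E\sum_t\Delta_{t,J_t}^2\le80\mathcal H+4R. \tag{9}$$

*Step 2: most intervals have more curvature.* Let $m\ge2$. Call $I$ regular at time $t$ if $O_{t,I}(m^2h)\le1/(8m^2)$. For such an interval, apply (5) with $s=m^2\alpha_{t,I}\le m^2h$. As $m^2h\le1/2$, we get

$$\int_IH_{t,p}(f_p(x_t))\,dp\ge m^2\alpha_{t,I}^2\Big(1-\frac{m^2h}2-\frac14\Big)\ge\frac{m^2\alpha_{t,I}^2}2\ge\frac{m^2h^2\Delta_{t,I}^2}8.$$

Each $O_{t,I}(m^2h)$ is a sum of $2m^2+1$ consecutive increments of $\mu_t$ on the grid $h\mathbb Z$. Hence $\sum_IO_{t,I}(m^2h)\le3m^2$, and fewer than $24m^4$ intervals are irregular.

By a fixed rule that depends only on $(\mu_t,J_t)$, choose a set $\mathcal E_t$ of exactly $24m^4$ intervals that contains $J_t$ and all irregular intervals. For $m=1$, put $\mathcal E_t=\mathcal I_j$. In both cases,

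$$m^2h^2\,\mathbb E\sum_t\sum_{I\notin\mathcal E_t}\Delta_{t,I}^2\le8\mathcal H. \tag{10}$$

*Step 3: one least squares game for $m$ intervals.* Draw $I_1,\dots,I_m$ uniformly from $\mathcal I_j$ and $\delta_1,\dots,\delta_m$ uniformly from $\{0,1\}$. For each $t$, draw $\zeta'_t$ uniformly from $\{-1,1\}^{m^2}$. All these variables are independent of each other and of $U$. Define

$$g=\frac\eta m\sum_{k=1}^m\delta_kf_{I_k},\qquad\nu_t=\frac\eta m\sum_{k=1}^m\delta_k\mu_{t,I_k},\qquad\Sigma_t=\sum_{k=1}^m\delta_k\Delta_{t,I_k}.$$

We have $g\in\mathcal C$, because $\mathcal C$ is convex and contains $0$. Also, $\nu_t\in[0,1]$ and $g(x_t)-\nu_t=\eta\Sigma_t/m$. Consider the events

$$A_{t,i}=\{I_i=J_t\text{ and }I_k\notin\mathcal E_t\text{ for all }k\ne i\},\qquad i=1,\dots,m.$$

For fixed $t$ they are disjoint, since $J_t\in\mathcal E_t$. They satisfy $P(A_{t,i}\,|\,U)=h\rho$, where $\rho=1$ for $m=1$ and $\rho=(1-24m^4h)^{m-1}\ge1/2$ for $m\ge2$.

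We go through $t=1,\dots,T$ and supply data to the strategy of Lemma 1. If no $A_{t,i}$ occurs, we skip $t$. If $A_{t,i}$ occurs, we put

$$\zeta_t=(2\delta_i-1)\,\epsilon_t\,\operatorname{sign}\Big(\sum_l\zeta'_{t,l}\Big)\,\zeta'_t,\qquad\text{with }\operatorname{sign}(0)=1.$$

We then play $m^2$ rounds with covariate $x_t$ and labels $z_{t,l}=\nu_t+\zeta_{t,l}\in[-1,2]$. Let $v_{t,l}$ be the predictions. The total number $N$ of rounds satisfies $\mathbb EN\le m^3hT\le T$, so $\mathbb E\lceil N/T\rceil\le2$. In each round,

$$(v_{t,l}-z_{t,l})^2-(g(x_t)-z_{t,l})^2\ \ge\ \frac{2\eta}m\zeta_{t,l}\Sigma_t-\frac{\eta^2}{m^2}\Sigma_t^2-2\zeta_{t,l}(v_{t,l}-\nu_t).$$

The last term has mean zero on $A_{t,i}$. To see this, condition on $(U_s,\zeta'_s)_{s<t}$, on $(I_k,\delta_k)_{k\le m}$ and on $J_t$. This fixes $A_{t,i}$, $x_t$, $\nu_t$ and all earlier rounds. The sign $\epsilon_t$ is still fair and independent of $\zeta'_t$, so $\zeta_t$ is uniform on $\{-1,1\}^{m^2}$. The prediction $v_{t,l}$ depends only on its first $l-1$ coordinates.

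Next, $\sum_l\zeta_{t,l}=(2\delta_i-1)\epsilon_t|\sum_l\zeta'_{t,l}|$. The sum $\sum_l\zeta'_{t,l}$ has second moment $m^2$ and fourth moment at most $3m^4$. By Hölder's inequality, its mean absolute value is $\gamma m$ with $\gamma\ge1/\sqrt3>1/2$. The variables $A_{t,i}$, $\delta_i$, $\epsilon_t$ and $\Sigma_t$ do not depend on $\zeta'_t$. Thus, taking expectations in (7) gives

$$\mathbb E\sum_t\sum_{i=1}^m\mathbb 1_{A_{t,i}}\Big[2\gamma\eta(2\delta_i-1)\epsilon_t\Sigma_t-\eta^2\Sigma_t^2\Big]\le2R. \tag{11}$$

*Step 4: averaging.* We evaluate (11) conditionally on $U$. The events $A_{t,i}$ do not involve the $\delta_k$, and $\mathbb E[(2\delta_i-1)\delta_k]=\frac12\mathbb 1\{i=k\}$. Hence, the linear part of (11) equals

$$\gamma\eta\,mh\rho\;\mathbb E\sum_t\epsilon_t\Delta_{t,J_t}=\gamma\eta m\rho\,Z_j.$$

On $A_{t,i}$, the Cauchy–Schwarz inequality gives $\Sigma_t^2\le2\Delta_{t,J_t}^2+2m\sum_{k\ne i}\Delta_{t,I_k}^2$. For $k\ne i$,

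$$\mathbb E\big[\mathbb 1_{A_{t,i}}\Delta_{t,I_k}^2\,\big|\,U\big]\le h^2\sum_{I\notin\mathcal E_t}\Delta_{t,I}^2.$$

With (9) and (10), inequality (11) therefore implies

$$\gamma\eta m\rho\,Z_j\le2R+2\eta^2m\rho\,(80\mathcal H+4R)+16\eta^2m\,\mathcal H.$$

Dividing by $\gamma\eta m\rho$ and using $\gamma,\rho\ge1/2$ completes the proof. ∎

**Proof of Theorem 1.** *Upper bound, reduction to setting (S).* Fix $\varepsilon>0$. Rounding the outcomes to $\mathcal Y=\{0,1/N,\dots,1\}$ changes the regret of given forecasts by at most $4T/N$. For large $N$, the value $V_T^{\mathrm{CRPS}}$ thus exceeds the value of the game with outcomes in $\mathcal Y$ by at most $\varepsilon$. The latter value is $W_0$, where the following functions of the history are defined backwards:

$$W_T=-2\int_0^1\inf_{f\in\mathcal C}\sum_t\mathrm{QL}_p(f(x_t),y_t)\,dp,\qquad W_{t-1}=\sup_{x_t}\inf_F\max_{y_t\in\mathcal Y}\big[\mathrm{CRPS}(F,y_t)+W_t\big].$$

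The CRPS is convex in $F$, and $\mathcal Y$ is finite. So the minimax theorem and (2) give

$$W_{t-1}=\sup_{x_t}\max_{G}\ \mathbb E_{y_t\sim G}\big[\mathrm{CRPS}(G,y_t)+W_t\big],$$

where $G$ ranges over the distributions on $\mathcal Y$. Starting from the empty history, choose $(x_t,G_t)$ within $\varepsilon/T$ of this supremum. Put $\mu_t=G_t^{-1}$ and $y_t=\mu_t(U_t)$. Only finitely many histories occur.

For each complete history, the map $p\mapsto\sum_t\mathrm{QL}_p(f(x_t),y_t)$ is $T$-Lipschitz for every $f$. Hence, a step function $p\mapsto f_p$ attains $W_T$ up to $\varepsilon$. We are now in setting (S), for any $R>9V_T^{\mathrm{LS}}$. By (1), (4) and (6),

$$\begin{aligned}\tfrac12\big(V_T^{\mathrm{CRPS}}-3\varepsilon\big)&\le\mathbb E\sum_t\int_0^1\big[\mathrm{QL}_p(\mu_t(p),y_t)-\mathrm{QL}_p(f_p(x_t),y_t)\big]dp\\&=\frac14\sum_{j\ge0}Z_j-\mathbb E\sum_t\int_0^1B_{t,p}(f_p(x_t))\,dp.\end{aligned} \tag{12}$$

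The series may be integrated termwise, as its $j$-th term is at most $T2^{-j}$ in absolute value.

*Upper bound, the penalty.* Fix $p$ and put $\phi_t=\frac12H_{t,p}-B_{t,p}$. Since $B_{t,p}\in[0,1]$ and $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E\big[e^{-B_{t,p}(v)}\,\big|\,\mathcal F_{t-1}\big]\le e^{-D_{t,p}(v)/2}\le e^{-H_{t,p}(v)/2}.$$

Let $r_v$ be the unique minimizer in the definition of $H_{t,p}(v)$. Using it as a candidate at $q$ shows that

$$H_{t,p}(q)\le H_{t,p}(v)+(v-r_v)(q-v)+\tfrac12(q-v)^2.$$

Moreover, $B_{t,p}$ is convex. Thus, Proposition 2 applies with

$$\phi'_t(v)=\tfrac12(v-r_v)-\mathbb 1\{y_t<v\}+\mathbb 1\{U_t\le p\}.$$

We apply it to $f_p$ and integrate over $p$:

$$\mathbb E\sum_t\int_0^1B_{t,p}(f_p(x_t))\,dp\ge\tfrac12\mathcal H-4R. \tag{13}$$

*Upper bound, the noise.* The sum $S=\sum_{j\ge0}m_j^{-1/2}$ is a finite absolute constant. Apply Proposition 3 with $\eta_j=1/(192S\sqrt{m_j})$. As $\sum_j\eta_j=1/192$, we obtain

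$$\frac14\sum_{j\ge0}Z_j\le384S^2R+\frac R{48}+\frac12\mathcal H. \tag{14}$$

When (13) and (14) are inserted into (12), the terms in $\mathcal H$ cancel. This leaves $V_T^{\mathrm{CRPS}}\le2(384S^2+5)R+3\varepsilon$. Letting $\varepsilon\downarrow0$ and $R\downarrow9V_T^{\mathrm{LS}}$ proves the upper bound with $C=18(384S^2+5)$.

*Lower bound.* We use Lemma 4 of Rakhlin and Sridharan (2014), shifted from $[-\frac12,\frac12]$ to $[0,1]$. It states that

$$V_T^{\mathrm{LS}}\le\sup\,\mathbb E\sup_{f\in\mathcal C}\sum_t\big(2\epsilon_te_t-e_t^2\big),\qquad e_t=f(x_t)-c_t. \tag{15}$$

Here, the $\epsilon_t$ are iid fair signs. The outer supremum is over all $x_t\in\mathcal X$ and $c_t\in[0,1]$ that are functions of $\epsilon_1,\dots,\epsilon_{t-1}$.

Fix such $x_t$ and $c_t$, and any choice of $f\in\mathcal C$ as a function of all the signs. Realize the signs as $\epsilon_t=\operatorname{sign}(U_t-\frac12)$. With $\beta(p)=\min\{p,1-p\}$, define

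$$\mu_t(p)=p+\frac{\beta(p)}{12}c_t,\qquad f_p=p+\frac{\beta(p)}{12}f,\qquad y_t=\mu_t(U_t).$$

The function $\mu_t$ takes values in $[0,1]$ and has slope at least $1/2$. The function $f_p$ is a convex combination of $1$, $f$ and $0$, so it lies in $\mathcal C$. By (2) and (4), the expected regret of any strategy on these data is at least

$$2\,\mathbb E\sum_t\int_0^1\Big[\big(p-\mathbb 1\{U_t\le p\}\big)\frac{\beta(p)e_t}{12}-B_{t,p}(f_p(x_t))\Big]dp.$$

Given all the signs, $e_t$ is fixed and $p-\mathbb 1\{U_t\le p\}$ has mean $\epsilon_t\beta(p)$. Also, $\int_0^1\beta^2dp=1/12$. Finally, (3) gives

$$B_{t,p}(f_p(x_t))\le\tfrac12\big(|e_t|/12-|U_t-p|\big)_+,$$

whose integral over $p$ is at most $e_t^2/288$. Hence, the expected regret is at least $\frac1{144}\mathbb E\sum_t(2\epsilon_te_t-e_t^2)$. Taking suprema and using (15) finishes the proof. ∎

**Proof of Proposition 4.** The squared loss on $[0,1]$ is $\frac12$-exp-concave. So exponential weighting has regret at most $2\log(T+1)$ against $T+1$ experts (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

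For the second claim, let $g:\mathcal X\to[0,1]$ be nondecreasing. Then $f_p=\mathbb 1\{g>1-p\}$ lies in $\mathcal C$, and for $Y\in\{0,1\}$ we have $2\int_0^1\mathrm{QL}_p(f_p(x),Y)\,dp=(g(x)-Y)^2$. By Jensen's inequality, a distribution $F$ on $[0,1]$ with mean $a$ satisfies $\mathrm{CRPS}(F,Y)\ge(a-Y)^2$.

Given labels $y_t\in[0,1]$, run a CRPS strategy on independent Bernoulli outcomes $Y_t$ with means $y_t$. Predict the mean of $\widetilde F_t$, averaged over $Y_1,\dots,Y_{t-1}$. The difference $(a-Y)^2-(g(x)-Y)^2$ is affine in $Y$ and convex in $a$. Thus, the squared loss regret of these predictions against every nondecreasing $g$ is at most the worst-case regret of the CRPS strategy. Kotłowski et al. (2016) show that every strategy for this online isotonic regression problem has worst-case regret $\Omega(T^{1/3})$. ∎

**Proof of Theorem 2.** Let $\overline F(\cdot|x)=\mathbb E\widehat F_1(\cdot|x)$. It has mean $g_0(x)$. Denote its quantile function by $\mu(\cdot,x)$ and the corresponding excess quantile risk by $D_p(\cdot,x)$.

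*Step 1: sorting.* Fix $x$. For measurable $q:(0,1)\to[0,1]$, let $F_q$ be the distribution function of $q(U)$. Then $q^\uparrow=F_q^{-1}$ is the increasing rearrangement of $q$. The integral $\int_0^1(q(p)-y)_+dp$ is invariant under rearrangement. Therefore

$$\Gamma(q)=2\int_0^1\mathrm{QL}_p(q(p),y)\,dp-\mathrm{CRPS}(F_q,y)=2\int_0^1p\,\big(q^\uparrow(p)-q(p)\big)\,dp$$

does not depend on $y$. It is nonnegative by the rearrangement inequality. Averaging over $y\sim\overline F(\cdot|x)$ and using (2), (4) and Jensen's inequality gives

$$2\int_0^1D_p(q(p),x)\,dp=\Gamma(q)+\int_0^1(F_q-\overline F)^2dz\ \ge\ \Big(\int_0^1q(p)\,dp-g_0(x)\Big)^2. \tag{16}$$

*Step 2: merging.* Let $P$ denote the expectation over a fresh pair $(X,Y)$, and $P_n$ the average over the first half of the sample. Write $\mathcal R(F)=P\,\mathrm{CRPS}(F(\cdot|X),Y)$ and

$$\tau=\mathbb E\,P\!\int(\widehat F_1-\overline F)^2dz,\qquad\mathcal D=2\,\mathbb E\!\int_0^1\!P\,D_p(\widehat q_1)\,dp,\qquad\mathcal L=2\,\mathbb E\!\int_0^1\!P\,\mathrm{QL}_p(\widehat q_1)\,dp.$$

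The CRPS is a squared distance and the two fits are iid. Hence $\mathbb E\mathcal R(\widehat F_1)=\mathcal R(\overline F)+\tau$ and $\mathbb E\mathcal R(\widetilde F)=\mathcal R(\overline F)+\tau/2$. By Step 1, $\mathcal L=\mathcal R(\overline F)+\mathcal D$ and $\tau\le\mathcal D$. It follows that $\mathbb E\mathcal R(\widetilde F)\le\mathcal L-\mathcal D/2$.

The fit minimizes the empirical loss, so $\mathbb E\,P_n\mathrm{QL}_p(\widehat q_1)\le\min_\theta P\,\mathrm{QL}_p(q_\theta)$. The excess risk is therefore at most

$$2\int_0^1\mathbb E\sup_\theta\Big[(P-P_n)\mathrm{QL}_p(q_\theta)-\tfrac12P\,D_p(q_\theta)\Big]dp. \tag{17}$$

*Step 3: common signs.* The function $\psi_p=\mathrm{QL}_p-D_p/4$ is $\frac54$-Lipschitz in the forecast. The bracket in (17) equals $(P-P_n)\psi_p-\frac14(P+P_n)D_p$. Write $q_{\theta,i}=q_\theta(p,X_i)$. Symmetrization with an independent sample bounds the expected supremum by

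$$\frac2n\,\mathbb E\sup_\theta\sum_i\Big[\epsilon_i\psi_p(q_{\theta,i},X_i,Y_i)-\tfrac14D_p(q_{\theta,i},X_i)\Big].$$

For $\lambda$-Lipschitz functions $\psi_i$ and any function $c$, the contraction principle (Meir and Zhang, 2003) states that

$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_i\epsilon_i\psi_i(q_{\theta,i})\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+\lambda\sum_i\epsilon_iq_{\theta,i}\Big].$$

We apply it conditionally on the data and subtract the centered terms $\frac54\epsilon_i\mu(p,X_i)$. Thus, (17) is at most

$$\frac1n\,\mathbb E\int_0^1\sup_\theta\sum_i\Big[5\epsilon_i\big(q_\theta(p,X_i)-\mu(p,X_i)\big)-D_p(q_\theta(p,X_i),X_i)\Big]dp.$$

The signs are now the same for all $p$. Choose a measurable maximizer $\theta(p)$ and let $g\in\mathcal M$ be its mean forecast. Integrating over $p$ and applying (16) proves the first claim.

In the linear case, all vectors $((g-g_0)(X_i))_{i\le n}$ lie in a subspace of dimension at most $d$ that depends only on the covariates. Let $\Pi$ be the orthogonal projection onto it. On this subspace, $5\langle\epsilon,u\rangle-\frac12\|u\|^2\le\frac{25}2\|\Pi\epsilon\|^2$. The second claim follows from $\mathbb E\|\Pi\epsilon\|^2\le d$. ∎
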